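# The Cost of Zero Weights: Leave-One-Out Cross-Validation for Dependent Regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cost of leave-one-out cross-validation for denoising with graph total variation and other submodular regularizers. Deleting an observation sets one weight of a weighted minimum norm problem to zero, and the direct method solves $n$ such problems. We show that on any graph with $m$ edges and unit node weights, all $n$ leave-one-out residuals can be computed to relative error $\varepsilon$ in time $(m+n/\varepsilon^2)^{1+o(1)}$. The guarantee is deterministic and needs no statistical model.

On graphs of bounded degree with weights between $1$ and $\kappa$, we achieve time $\min\{n^2,n\kappa/\varepsilon\}^{1+o(1)}$ and prove that this is optimal under the Strong Exponential Time Hypothesis. Under the same hypothesis, unequal weights make it impossible to approximate even the cross-validation score within any polynomial factor in time $n^{2-\Omega(1)}$.

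## 1 Introduction

Penalties on the differences between neighboring variables are a standard tool for denoising images and signals on graphs. Their submodular structure reduces a fit to minimum cuts, and one fit now takes almost-linear time. Choosing the strength of the penalty, or finding influential observations, calls for many fits. Leave-one-out cross-validation calls for one per observation.

Koepke and Meila (2013) develop the theory of these models with a weight on each node. They allow zero weights, anchor nodes by infinite weights, and add piecewise-linear unary penalties. A zero weight deletes an observation, which suggests a question. *How much does it cost to solve all $n$ problems in which one weight is zero, and does the answer depend on the other weights?*

We show that for comparable weights and fixed relative accuracy, the $n$ problems together cost little more than one. We also show that unequal weights, which are essentially free in a single fit, can make refitting essentially optimal. Section 2 describes the models, and Section 3 summarizes the results and the background.

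## 2 Overview of the Models and Cross-Validation

### 2.1 Weighted Models

Let $\mathcal V=\{1,\dots,n\}$, let $a\in\mathbb R^n$ be the data, and let $w$ be a vector of positive weights. We write $w(S)=\sum_{j\in S}w_j$. The fit and its residuals are
$$
\hat u=\operatorname*{argmin}_{u\in\mathbb R^n}\ \frac12\sum_j w_j(u_j-a_j)^2+\Phi(u),\qquad r=a-\hat u. \tag{1}
$$
Here $\Phi(u)=\hat f(u)+\sum_j\xi_j(u_j)$, where $\hat f$ is the Lovász extension of a submodular function and each $\xi_j$ is convex and piecewise linear. The regularization parameter is absorbed into $\Phi$, which we assume is bounded below. The main example is the *graph regularizer*
$$
\Phi(u)=\sum_{\{j,l\}\in\mathcal E}c_{jl}|u_j-u_l|+\sum_j\xi_j(u_j),\qquad c_{jl}>0,\quad \xi_j\ge0, \tag{2}
$$
on a simple graph with $m$ edges and no isolated nodes. With all $\xi_j=0$, this is *graph total variation*.

The accuracy $\varepsilon\le1/2$ is a power of two. When we state running times, we assume that $1/\varepsilon$, the entries of $a,w,c$, and the slopes and kinks of the $\xi_j$ are integers bounded by a polynomial in $n$.

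### 2.2 Leave-One-Out Fits

A *leave-one-out fit* $u^{(i)}$ is a minimizer of (1) with $w_i$ replaced by zero. One exists, since a convex piecewise-quadratic function that is bounded below on a polyhedron attains its minimum there. The coordinates $j\ne i$ are unique by strict convexity. The possible values of coordinate $i$ form an interval $I_i$.

The *leave-one-out residual* is $R_i=a_i-p_i$, where $p_i$ is the point of $I_i$ nearest to $a_i$. When $I_i$ is bounded, our results apply equally to its midpoint or either endpoint. The cross-validation score is $\mathrm{CV}=\sum_iw_iR_i^2$.

We call $v$ an *$\varepsilon$-accurate fit for $i$* if
$$
|v_j-u^{(i)}_j|\le\varepsilon|r_i|\qquad\text{for all }j\ne i .
$$
Corollary 6 shows that such a vector gives $R_i$ to relative error $\varepsilon$. We store it by listing the coordinates where it differs from $\hat u$.

## 3 Background and Outline of Main Results

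Give node $j$ a size $s_j$. For (2), this is one plus its degree plus the number of kinks of $\xi_j$. For a general submodular function, take $s_j=1$. Let
$$
W=w(\mathcal V)\max_j\frac{s_j}{w_j}.
$$
For unit sizes and integer weights with minimum $1$, this is the number of nodes in the augmented problem by which Koepke and Meila encode weights. Their algorithm for a single fit avoids building that problem. For cross-validation, its size reappears as the cost. We prove three results.

1. For every $\Phi$, all $n$ accurate fits reduce to small anchored problems. For graph regularizers, these take total time $W\varepsilon^{-1}n^{o(1)}$ (Theorem 10).
2. For total variation with weights in $\{1,\dots,\kappa\}$, time $(m+n\kappa^2/\varepsilon^2)n^{o(1)}$ suffices, whatever the degrees (Theorem 12).
3. On graphs of bounded degree, the better of the first bound and direct refitting is $\min\{n^2,n\kappa/\varepsilon\}^{1+o(1)}$. This exponent is optimal under the Strong Exponential Time Hypothesis, or SETH (Theorem 13).

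### 3.1 Outline

Section 4 describes how the fit moves when one weight vanishes. Section 5 makes this movement sparse and computes it for many nodes together. Section 6 removes the dependence on degrees, and Section 7 gives the lower bounds. The longer proofs are in Appendix A.

### 3.2 Network Flows

Our graph subproblems have the form
$$
\min_u\ \sum_{(p,q)}\rho_{pq}(u_p-u_q)^++\sum_p\phi_p(u_p),\qquad\rho\ge0, \tag{3}
$$
where each $\phi_p$ is convex and piecewise quadratic on a closed interval, and infinite outside it. Let $\phi_p'$ be the right derivative, taken to be $-\infty$ to the left of the interval and $+\infty$ from its right endpoint on. We use the following standard result.

**Theorem 1** (Hochbaum, 2001; see also Chambolle and Darbon, 2009, and Kolmogorov et al., 2016). *If $u$ is the coordinatewise least minimizer of (3), then for every $\beta$, the set $\{p:u_p>\beta\}$ is the least minimizer of*
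$$
S\mapsto\sum_{p\in S,\,q\notin S}\rho_{pq}+\sum_{p\in S}\phi'_p(\beta).
$$

For strictly convex quadratics $\phi_p$, this is the weighted minimum norm theorem for cut functions (Fujishige, 1980; Koepke and Meila, 2013). Maximum flow on $s$ arcs with integer capacities at most $U$ takes deterministic time $s^{1+o(1)}\log U$ (van den Brand et al., 2023, following Chen et al., 2022). Hochbaum's bisection method then gives the following.

**Corollary 2.** *Suppose (3) has a least minimizer and has $s\le n^{O(1)}$ nodes, arcs and breakpoints in total. Suppose its capacities, the coefficients of the $\phi_p'$, and its breakpoints and finite endpoints are ratios of integers bounded by $n^{O(1)}$, with one denominator common to all capacities and coefficients. Then the least minimizer can be computed exactly in time $s\,n^{o(1)}$.*

*Proof.* See Appendix A.1. ∎

### 3.3 Related Work

The usual substitute for refitting is approximate leave-one-out, which linearizes the estimator at the full fit. Wang et al. (2018) derive it for the generalized LASSO. Lin et al. (2026) and Bellec (2026) study its accuracy in high-dimensional regression. For total variation denoising, the formula is $r_i/(1-w_i/w(A))$, where $A$ is the fused group containing $i$. It ignores splits and merges, and it is undefined when $A=\{i\}$.

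Kohli and Torr (2008) reuse flows to compute all min-marginals of a graph cut, solving one modified flow problem per node. Joulani et al. (2015) organize cross-validation as a recursion over halves of the held-out set, given a fast incremental learner. We know of no earlier subquadratic algorithm with a worst-case relative error guarantee for the $R_i$, even on two-dimensional grids.

The closest method is Quanrud's (2025) *shrink-wrapping* for directed connectivity. He charges each node a toll proportional to its in-degree, solves one cut problem for a batch of terminals, and recurses on half-batches inside the resulting cut. Lemma 7 and Algorithm 1 adapt this idea to all level sets of a fit at once. Tolls also underlie local graph clustering (Orecchia and Zhu, 2014; Fountoulakis et al., 2019). We add the relative error guarantee for deleted observations and an augmentation that makes the cost independent of degrees.

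Krauthgamer and Trabelsi (2018) prove SETH lower bounds for computing many maximum flows, and our reduction follows their use of one node per coordinate. To get the optimal dependence on $\kappa/\varepsilon$, we arrange that an orthogonal pair is witnessed by only polylogarithmically many nodes.

## 4 The Structure of Zero-Weight Problems

### 4.1 An Exchange Property

All our comparisons use one inequality, a local form of translation submodularity (Murota, 2003).

**Definition 3** (Admissible function). A convex piecewise-linear function $\Phi$ is *admissible* if, for all $u,v$ and $\eta\ge0$, the set $S=\{j:u_j-v_j>\eta\}$ satisfies
$$
\Phi(u-\tau\mathbf 1_S)+\Phi(v+\tau\mathbf 1_S)\le\Phi(u)+\Phi(v) \tag{4}
$$
for all sufficiently small $\tau>0$. We call this move the *$\eta$-exchange from $u$ to $v$*.

**Lemma 4.** *Convex piecewise-linear functions of one coordinate, or of a difference of two coordinates, are admissible. So are Lovász extensions of submodular functions. Admissibility is preserved by sums, translations and the reflection $u\mapsto-u$.*

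*Proof.* For a coordinate or a difference, the exchange either fixes the two arguments or moves them toward each other by $\tau$. Convexity gives (4).

The Lovász extension is submodular on $\mathbb R^n$ and satisfies $\hat f(y+\beta\mathbf 1)=\hat f(y)+\beta f(\mathcal V)$. Thus $\Delta(y)=\hat f(y+\tau\mathbf 1_S)-\hat f(y)$ is nonincreasing in the coordinates outside $S$. Since also
$$
\Delta(y)=\tau f(\mathcal V)-\big[\hat f(y)-\hat f(y-\tau\mathbf 1_{\mathcal V\setminus S})\big],
$$
it is nondecreasing in the coordinates inside $S$. Hence $\Delta(v)=\Delta(v+\eta\mathbf 1)\le\Delta(u-\tau\mathbf 1_S)$, which is (4).

Sums and translations are immediate. Reflection interchanges the roles of $u$ and $v$. ∎

### 4.2 The Displacement Caused by a Deletion

If $r_i=0$, then $\hat u$ is itself a leave-one-out fit. By reflection, it suffices to treat $r_i<0$. Define the *force* $t_i=-w_ir_i>0$ and
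$$
\Psi(x)=\Phi(\hat u+x)-\Phi(\hat u)-\sum_jw_jr_jx_j .
$$
This function is admissible and vanishes at $0$. It is nonnegative because $(w_jr_j)_j$ is a subgradient of $\Phi$ at $\hat u$. Expanding the squares shows that $\hat u+y$ is a leave-one-out fit exactly when $y$ minimizes
$$
F_i(y)=\Psi(y)+\frac12\sum_{j\ne i}w_jy_j^2-t_iy_i .
$$
Let $J(v)$ be the interval of values of $v_i$ that minimize $\Phi$ when the other coordinates of $v$ are fixed. Thus $I_i=J(u^{(i)})$.

**Theorem 5** (Structure).

**I.** *If $u$ and $v$ are leave-one-out fits at $i$ for data $a$ and $a'$, then $|u_j-v_j|\le\|a-a'\|_\infty$ for all $j\ne i$.*

**II.** *If $|u_j-v_j|\le\eta$ for all $j\ne i$, then every point of $J(u)$ is within $\eta$ of $J(v)$.*

**III.** *If $r_i<0$, every minimizer $y$ of $F_i$ satisfies $y\ge0$ and $\sum_{j\ne i}w_jy_j\le t_i$.*

*Proof.* (I) Apply the $\eta$-exchange from $u$ to $v$ with $\eta=\|a-a'\|_\infty$. At each $j\in S\setminus\{i\}$, the sum of the two losses changes at rate $-w_j[(u_j-v_j)-(a_j-a'_j)]<0$. By (4) and optimality, $S\subseteq\{i\}$. The other direction is symmetric.

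(II) Take $u_i\in J(u)$, and let $v_i$ be the nearest point of $J(v)$. If $u_i-v_i>\eta$, the $\eta$-exchange from $u$ to $v$ has $S=\{i\}$. Neither value of $\Phi$ can decrease, so by (4) neither changes. Then $v_i+\tau\in J(v)$, a contradiction. If $v_i-u_i>\eta$, use the exchange from $v$ to $u$.

(III) Apply (4) with $\eta=0$ and one of the two vectors equal to $0$. Since $\Psi\ge0=\Psi(0)$, every $x$ satisfies
$$
\Psi(x+\tau\mathbf 1_{\{x<0\}})\le\Psi(x),\qquad\Psi(x-\tau\mathbf 1_{\{x>0\}})\le\Psi(x) \tag{5}
$$
for small $\tau$. If $y$ had a negative coordinate, the first move would decrease $F_i$. If $\sum_{j\ne i}w_jy_j>t_i$, the second would. ∎

**Corollary 6.** *If $v$ is $\varepsilon$-accurate for $i$, then using $J(v)$ in place of $I_i$ gives $R_i$ to relative error $\varepsilon$.*

*Proof.* By part II, the endpoints move by at most $\varepsilon|r_i|$. By part III, every point of $I_i$ is at distance at least $|r_i|$ from $a_i$. ∎

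For a graph regularizer, $J(v)$ is found by sorting at most $s_i$ breakpoints. Accurate fits for all $i$ thus give all the residuals, and give $\mathrm{CV}$ to relative error $3\varepsilon$.

## 5 Unary Regularizers and Batches of Deletions

The displacement $y$ can be nonzero at every node, as when $\hat u$ is constant. Theorem 5.III shows, however, that it can be large at only a few. A linear unary penalty, which we call a *toll*, removes the small entries.

### 5.1 Batch Problems

We allow a ground set $\mathcal N\supseteq\mathcal V$, which Section 6 will need. Let $\Psi\ge0$ be admissible on $\mathbb R^{\mathcal N}$, with $\Psi(0)=0$. Each node has a weight $w_j\ge0$, a toll $\sigma_j>0$ and a cap $b_j\in(0,\infty]$. A set $T$ of nodes has positive forces $t_i$. For a *batch* $D\subseteq T$, define
$$
\mathcal P(D):\quad\min\ \Psi(x)+\sum_{j\notin D}\Big(\frac12w_jx_j^2+\sigma_jx_j\Big)-\sum_{i\in D}t_ix_i
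$$
subject to $x\ge0$ and $x_j\le b_j$ for $j\notin D$. We assume that these objectives are bounded below, so their minima are attained.

**Lemma 7.**

**I.** *$\mathcal P(D)$ has a least minimizer $x^D$, and $x^{D'}\le x^D$ whenever $D'\subseteq D$.*

**II.** $\sigma(\operatorname{supp}x^D\setminus D)\le t(D)$.

*Proof.* (I) Let $x'$ be a minimizer of $\mathcal P(D')$ with least coordinate sum, and let $x$ be any minimizer of $\mathcal P(D)$. The $0$-exchange from $x'$ to $x$ is feasible for both problems. At a node outside $D\setminus D'$, the two unary terms are the same convex function, so their sum does not increase. At a node of $D\setminus D'$, neither unary term increases. By (4), both vectors remain optimal. The choice of $x'$ forces $S=\emptyset$, so $x'\le x$. The case $D'=D$ shows that $x'$ is the least minimizer.

(II) Lower $x^D$ uniformly on its support. By (5), $\Psi$ does not increase. The unary terms change at rate at most $t(D)-\sigma(\operatorname{supp}x^D\setminus D)$, so this number is nonnegative. ∎

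The next lemma bounds the error that tolls introduce.

**Lemma 8.** *Let $y$ minimize $F_i$, and let $\Gamma$ be coordinatewise nondecreasing on $\mathbb R_+^{\mathcal V}$. Let $x$ minimize $F_i+\Gamma$ subject to $x\ge0$ and $x_j\le b_j$ for $j\ne i$, where $b_j\ge t_i/w_j$. Let $\eta\ge 0$, and suppose that $S=\{j:y_j-x_j>\eta\}$ either lies in $\{i\}$ or satisfies*
$$
\Gamma(x+\tau\mathbf 1_S)-\Gamma(x)\le\tau\eta\,w(S\setminus\{i\}) \tag{6}
$$
*for small $\tau$. Then $y_j-\eta\le x_j\le y_j$ for all $j\ne i$.*

*Proof.* The $0$-exchange from $x$ to $y$ is feasible because $y\ge0$. It does not increase $\Gamma$ or the sum of the $\Psi$ terms, and the changes in the force terms cancel. It strictly decreases the quadratic terms if $x_j>y_j$ for some $j\ne i$. This proves the upper bound.

The $\eta$-exchange from $y$ to $x$ is feasible because $y_j\le t_i/w_j\le b_j$ for $j\neq i$. If $S\not\subseteq\{i\}$, it changes the quadratic terms by
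$$
-\tau\sum_{j\in S\setminus\{i\}}w_j(y_j-x_j-\tau)<-\tau\eta\,w(S\setminus\{i\})
$$
for small $\tau$. Together with (4) and (6), this contradicts optimality. ∎

### 5.2 Algorithm

By Lemma 7, a node that does not move for a batch can be anchored for all its sub-batches. We therefore bisect the set of deleted observations.

> **Algorithm 1: BisectBatch$(D,X)$.** Start with $D=T$ and $X=\mathcal N$.
>
> 1. Let $x$ be the least minimizer of $\mathcal P(D)$ with $x_j$ anchored at $0$ for all $j\notin X$.
> 2. If $D=\{i\}$, report $x$ for node $i$ and return.
> 3. Split $D$ into halves $D_1,D_2$. Call BisectBatch$(D_1,\operatorname{supp}x)$ and BisectBatch$(D_2,\operatorname{supp}x)$.

**Theorem 9** (Correctness of Algorithm 1). *The call with batch $D$ computes $x^D$.*

*Proof.* By induction and Lemma 7.I, $X$ contains the support of $x^D$. Anchoring therefore leaves $x^D$ feasible, and it is still the least minimizer. ∎

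**Theorem 10.** *Let $L$ be the number of intervals $[2^\ell,2^{\ell+1})$ that contain some $|r_i|$.*

**I.** *Given $\hat u$, $\varepsilon$-accurate fits for all $i$ are obtained from at most $2n$ anchored batch problems, whose free nodes have total size $O(WL+W\varepsilon^{-1}\log n)$.*

**II.** *For a graph regularizer, these fits are computed in deterministic time $W\varepsilon^{-1}n^{o(1)}$.*

*Proof.* (I) Group the nodes with $r_i\ne0$ by the sign of $r_i$ and the interval containing $|r_i|$. Fix a class $T$, reflecting if necessary so that its residuals are negative. Run Algorithm 1 with the $\Psi$ of Section 4.2 and
$$
\delta=\varepsilon2^\ell,\qquad\sigma_j=\delta w_j,\qquad b_j=\infty .
$$
In the variable $u=\hat u+x\ge\hat u$, the objective of $\mathcal P(D)$ is a constant plus
$$
\Phi(u)+\sum_{j\notin D}w_j\Big[\frac12(u_j-a_j)^2+\delta u_j\Big], \tag{7}
$$
so it is bounded below. Lemma 8, with $\Gamma(x)=\delta\sum_{j\ne i}w_jx_j$ and $\eta=\delta$, shows that $\hat u+x^{\{i\}}$ is $\varepsilon$-accurate.

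Lemma 7.II gives $w(\operatorname{supp}x^D)\le w(D)+t(D)/\delta\le3w(D)/\varepsilon$. The batches at a fixed depth, over all classes, are disjoint, and each passes its support to at most two children. So the free nodes at each positive depth have total size at most $6W/\varepsilon$. There are at most $\lceil\log_2n\rceil$ such depths, and each of the at most $2L$ initial calls has size at most $W$.

(II) Corollary 2 computes $\hat u$. By its proof, the entries of $\hat u$ are ratios of polynomially bounded integers, so $L=O(\log n)$. Problem (7) has the form (3), with each edge to an anchored node $l$ contributing a unary kink at $\hat u_l$. It is built from the adjacency lists of the free nodes, and Corollary 2 applies. ∎

## 6 Handling High Degrees by Augmentation

With unit weights, $W$ is about $n$ times the maximum degree. The difficulty is that a hub may move under almost every deletion, and all its edges are then read each time. We place those edges behind binary trees of zero-weight nodes, so that a whole subtree of stationary neighbors is represented by one arc.

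Consider graph total variation. The fit is characterized by a pseudoflow $\alpha_{jl}=-\alpha_{lj}$ with
$$
|\alpha_{jl}|\le c_{jl},\qquad\alpha_{jl}=c_{jl}\ \text{ if }\hat u_j>\hat u_l,\qquad\sum_l\alpha_{jl}=w_jr_j. \tag{8}
$$
Call an ordered pair $(j,l)$ of neighbors an *arc* if its *gap* $g_{jl}=\hat u_l-\hat u_j$ is nonnegative, and set $\rho_{jl}=c_{jl}-\alpha_{jl}$. Checking one edge at a time gives
$$
\Psi(x)=\sum_{\text{arcs }(j,l)}\rho_{jl}\,(x_j-x_l-g_{jl})^+. \tag{9}
$$

For each tail $j$ and each gap $g$, replace the arcs with that tail and gap as follows.

- Build a binary tree of depth at most $H=\lceil\log_2n\rceil$ whose leaves are their heads. The internal nodes are new. Each has weight $0$, toll $\sigma_0$ and no cap.
- For a node $q$ of this tree, let $\rho_q$ be the sum of $\rho_{jl}$ over the leaves $l$ in its subtree.
- Join $j$ to the root $o$ by an arc of capacity $\rho_o$ and gap $g$. Join each internal node to each child $q$ by an arc of capacity $\rho_q$ and gap $0$.

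Let $\widetilde\Psi$ be the sum (9) over the new arcs. It is admissible and nonnegative, and it vanishes at $0$. The new tolls change the objective, but on sparse vectors the change has a small slope.

**Lemma 11.** *For $x\in\mathbb R_+^{\mathcal V}$, minimize $\widetilde\Psi$ plus the tolls of the new nodes over their nonnegative values, and write the result as $\Psi(x)+\Theta(x)$.*

**I.** *$\Theta$ is nonnegative and coordinatewise nondecreasing.*

**II.** *If $x$ is supported in $X$, raising one coordinate in $X$ by $\tau$ raises $\Theta$ by at most $2\sigma_0H|X|\tau$.*

*Proof.* See Appendix A.2. ∎

**Theorem 12.** *For total variation on any graph, with weights in $\{1,\dots,\kappa\}$, $\varepsilon$-accurate fits for all $i$ are computed in deterministic time $(m+n\kappa^2/\varepsilon^2)\,n^{o(1)}$.*

*Proof.* We round the fit so that few gaps matter at each node, and run Algorithm 1 on the augmented network. The details are in Appendix A.3. ∎

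## 7 The Cost of Accuracy and of Non-Uniform Weights

The Orthogonal Vectors problem asks whether two sets of $N$ vectors in $\{0,1\}^d$ contain an orthogonal pair, one vector from each set. Under SETH, it cannot be solved in time $N^{2-\Omega(1)}$ for $d=\Theta(\log^2N)$ (Williams, 2005).

**Theorem 13.** *Assume SETH, and consider total variation on graphs of maximum degree three with weights in $\{1,\kappa\}$.*

**I.** *Let $\kappa$ and $1/\varepsilon$ have orders $n^{\gamma_1}$ and $n^{\gamma_2}$, for constants $\gamma_1,\gamma_2\ge0$, and suppose $\gamma=\min\{1,\gamma_1+\gamma_2\}>0$. For no constant $\gamma'<\gamma$ can all $R_i$ be computed to relative error $\varepsilon$ in time $O(n^{1+\gamma'})$.*

**II.** *For every constant $\gamma>0$, there is a polynomially bounded $\kappa$ for which $\mathrm{CV}$ cannot be approximated within a factor $n^\gamma$ in time $n^{2-\Omega(1)}$.*

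*Proof.* See Appendix A.4. ∎

Taking $\gamma_1=0$ and $\gamma_2=1$ shows that the exact residuals need time $n^{2-o(1)}$ even with unit weights. Taking $\gamma_1=1$ and $\gamma_2=0$ shows that weights of order $n$ impose the same cost at constant accuracy.

## 8 Conclusion

Zero weights, anchors and unary penalties together turn leave-one-out cross-validation into a family of small nested problems. With comparable weights and fixed accuracy, total variation denoising can be cross-validated in almost-linear time on every graph. For bounded degree, the dependence on both the accuracy and the spread of the weights is optimal under SETH.

Some cases remain open. For unbounded degree, the exponent of $\kappa/\varepsilon$ lies between one and two. The graphs in our lower bound need not be planar, so exact cross-validation may be cheaper on image grids. Finally, our arguments use the separable loss in (1) and do not cover a general design matrix.

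## Appendix A. Proofs

### A.1 Proof of Corollary 2

Let $A$ be the set of nodes at which the least minimizer takes a value $\beta$. Suppose $\beta$ is not a breakpoint or endpoint. Shifting $A$ slightly in either direction shows that $\sum_{p\in A}\phi'_p(\beta)$ plus a signed sum of capacities is zero. The coefficient of $\beta$ in this equation is positive, since otherwise $A$ could be lowered at no cost. In either case, $\beta$ is a ratio of integers bounded by some $Q=n^{O(1)}$.

Start with the interval $[-Q,Q]$ for all nodes, and repeatedly bisect each occupied interval using Theorem 1. Nodes known to lie above the interval are contracted into the source, and those below it into the sink. Each node is free in one cut problem per round, so a round has total size $O(s)$. After scaling, the finite capacities are polynomially bounded integers, and the infinite ones can be replaced by a polynomial bound.

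After $O(\log n)$ rounds, the intervals are shorter than $1/(2Q^2)$. Continued fractions then recover the exact values. ∎

### A.2 Proof of Lemma 11

The trees share no new nodes, so we treat each separately. For a tree node $q$, let $M_q(z)$ be the least total cost of the arc entering $q$ and the subtree at $q$, when that arc's term is $\rho_q(z-x_q)^+$. We claim that
$$
M_q(z)=\int_0^{z^+}\big(\rho_q-e_q(\beta)\big)\,d\beta, \tag{10}
$$
where, for a leaf $l$ and an internal node $q$ with children $q',q''$,
$$
e_l(\beta)=\rho_l\,\mathbf 1\{x_l\ge\beta\},\qquad e_q=(e_{q'}+e_{q''}-\sigma_0)^+ .
$$
Each $e_q$ is nonincreasing and lies in $[0,\rho_q]$. For a leaf, (10) holds because $x_l\ge0$. For an internal node,
$$
M_q(z)=\min_{z'\ge0}\ \rho_q(z-z')^++\int_0^{z'}\big(\sigma_0+\rho_q-e_{q'}-e_{q''}\big)\,d\beta .
$$
The integrand is positive and nondecreasing. The minimum therefore integrates the smaller of this integrand and $\rho_q$ from $0$ to $z^+$, which gives (10).

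The tree with tail $j$, gap $g$ and root $o$ costs $M_o(x_j-g)$. The arcs it replaced cost $\sum_lM_l(x_j-g)$. Its contribution to $\Theta$ is thus
$$
\int_0^{(x_j-g)^+}\theta(\beta)\,d\beta,\qquad\theta=\sum_le_l-e_o .
$$

Call a leaf *active* at $\beta>0$ if $x_l\ge\beta$. With no active leaves, $\theta=0$. On nonnegative arguments, the map $z\mapsto(z-\sigma_0)^+$ turns an increment $\Delta$ into a nonnegative increment between $\Delta-\sigma_0$ and $\Delta$. Activating leaf $l$ therefore raises $e_o$ by between $\rho_l-\sigma_0H$ and $\rho_l$, and raises $\theta$ by between $0$ and $\sigma_0H$. This proves part I. It also shows that $\theta$ is at most $\sigma_0H$ times the number of active leaves.

Now raise $x_p$ by $\tau$, where $p\in X$. The trees with tail $p$ have disjoint leaf sets, so their contributions grow by at most $\sigma_0H|X|\tau$ in total. Trees with tails outside $X$ contribute nothing. At most $|X|$ of the others have $p$ as a leaf, and each grows by at most $\sigma_0H\tau$. This proves part II. ∎

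### A.3 Proof of Theorem 12

Compute $\hat u$ by Corollary 2. On edges between different level sets, (8) determines $\alpha$. Within a level set $A$, it is a feasible flow problem whose data have denominator $w(A)$. One maximum flow per level set thus finds $\alpha$.

Form the $O(\log n)$ classes of Theorem 10. Fix a class $T$ with $2^\ell\le-r_i<2^{\ell+1}$, and set
$$
\delta=\varepsilon2^\ell/8,\qquad k=24\kappa/\varepsilon,\qquad\sigma_0=\delta/(8Hk).
$$

**Step 1: Rounding.** Round $\hat u$ down to multiples of $\delta$, giving $\hat u'$. Let $\zeta$ be the largest power of two not exceeding $\min\{1,\delta/n\}$, and round $\alpha$ toward zero to multiples of $\zeta$, giving $\alpha'$. Define
$$
r'_j=w_j^{-1}\sum_l\alpha'_{jl},\qquad a'=\hat u'+r'.
$$
Saturated edges carry integer flow and stay saturated. Also, $\hat u'_j>\hat u'_l$ implies $\hat u_j>\hat u_l$. So (8) holds for the primed quantities, and $\hat u'$ is the exact fit for $a'$.

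We have $\|r'-r\|_\infty\le\delta$ and $\|a'-a\|_\infty\le2\delta$. For $i\in T$, the new force satisfies $0<t_i\le3\kappa2^\ell=k\delta$. From now on, $\Psi$, $F_i$ and $t_i$ refer to the rounded instance, in which all gaps are multiples of $\delta$.

Augment this instance as in Section 6, and give each original node toll $\delta$ and cap $k\delta$. Since $\Theta\ge0$, the batch objectives are bounded below, as in (7). Run Algorithm 1.

**Step 2: Accuracy.** Let $x$ be the restriction to $\mathcal V$ of the vector reported for $i$. It minimizes $F_i+\Gamma$ subject to the bounds, where
$$
\Gamma(x)=\delta\sum_{j\ne i}x_j+\Theta(x).
$$
Let $y$ minimize $F_i$, and put $S=\{j:y_j-x_j>2\delta\}$. Lemma 7.II gives $|\operatorname{supp}x\setminus\{i\}|\le k$, and Theorem 5.III gives $|S\setminus\{i\}|\le k/2$. So $S\cup\operatorname{supp}x$ has at most $2k$ nodes.

If $S\not\subseteq\{i\}$, then $|S|\le2|S\setminus\{i\}|$, and Lemma 11 gives
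$$
\Theta(x+\tau\mathbf 1_S)-\Theta(x)\le4\sigma_0Hk\,\tau|S|\le\tau\delta\,|S\setminus\{i\}| .
$$
As all weights are at least $1$, (6) holds with $\eta=2\delta$. Lemma 8 gives $|x_j-y_j|\le2\delta$ for $j\ne i$.

By Theorem 5.I, $\hat u'+y$ is within $2\delta$ of $u^{(i)}$ on these coordinates. Hence $\hat u+x$ is within $5\delta\le\varepsilon|r_i|$ of it.

**Step 3: Running time.** The augmented network has size $O(m)$, which bounds each initial call. Consider a later call with batch $D$ and parent batch $D^+$. By Lemma 7.II, its free set contains at most $(k+1)|D^+|$ original nodes and at most $k\delta|D^+|/\sigma_0=8Hk^2|D^+|$ new nodes.

An arc with an anchored tail contributes zero, because $x\ge0$ and gaps are nonnegative. So we count only the arcs leaving free nodes.

- A new node has two.
- A node of $D$ has at most its original degree.
- An original node outside $D$ has $x_j\le k\delta$, so its arcs with gap at least $k\delta$ contribute zero. At most $k$ remain, and they are read from a list sorted by gap.

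The call therefore has size $O(Hk^2|D^+|+\sum_{j\in D}\deg j)$. Summing over batches and depths gives $O((m+nk^2\log n)\log n)$.

Finally, put $u_j=\hat u'_j+x_j$ at original nodes, and $u_q=\hat u'_j+g+x_q$ at the new nodes of the tree with tail $j$ and gap $g$. Every arc term becomes $\rho(u_p-u_q)^+$. The numbers $\zeta,\delta,\sigma_0$ have a polynomially bounded common denominator, so Corollary 2 applies to every call. ∎

### A.4 Proof of Theorem 13

Let $A,B$ be an Orthogonal Vectors instance. We may assume that $B$ has no zero vector. We append a coordinate that is zero in every vector. For $\mu\in A$, let $Z(\mu)$ be its set of zero coordinates, and for $\nu\in B$, let $Z(\nu)$ be its support. All these sets are nonempty, and $\mu\perp\nu$ exactly when $Z(\nu)\subseteq Z(\mu)$.

**Step 1: Construction.** For each coordinate $l$, take a complete binary tree of depth $H'=\lceil\log_22N\rceil$, directed toward its root. For each of the $2N$ vectors $v$, take a directed path $(v,1)\to\dots\to(v,d)$. If $l\in Z(v)$, add an arc from $(v,l)$ to a leaf of tree $l$ reserved for $v$.

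Let $S_v$ be the set reachable from $(v,1)$. It contains exactly the roots indexed by $Z(v)$. Its size is at most $h/2$, where $h=2d(H'+2)$.

Fix a block $B'\subseteq B$ of at most $K$ vectors, and put
$$
C=K+1,\qquad M=Cd,\qquad c_\mu=C|Z(\mu)|.
$$
Let $\pi_j$ be $C$ at the roots, $-1$ at the nodes $(\nu,1)$ with $\nu\in B'$, and $0$ elsewhere. Turn each arc into an edge of capacity $M$. Give each node weight $1$ and datum
$$
a_j=-\pi_j-M(\operatorname{outdeg}j-\operatorname{indeg}j)+\sum_{\mu\in A}c_\mu\mathbf 1\{j=(\mu,1)\}.
$$
Finally, for each $\mu\in A$, attach a pendant node $i_\mu$ to $(\mu,1)$ by an edge of capacity $c_\mu$. It has weight $\kappa$ and datum $-2c_\mu/\kappa$.

The graph has maximum degree three, and its number of nodes $n=\Theta(Nd)$ does not depend on $K$ or $B'$. Multiplying all data and capacities by $\kappa$ makes them integers and multiplies every residual by $\kappa$, so we ignore this scaling.

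**Step 2: The prediction at $i_\mu$.** We claim that it is $0$ if no vector of $B'$ is orthogonal to $\mu$, and at least $1/h$ otherwise.

A pendant node of weight zero copies its neighbor at no cost. Its prediction is therefore the fitted value at $j_0=(\mu,1)$ in the graph with $i_\mu$ removed. Let $G_\beta$ be the set function of Theorem 1 for that graph.

For a set $S$ without pendant nodes, let $\operatorname{out}(S)$ count the arcs leaving it. The degree terms in the data cancel the arcs entering $S$ and double the cost of those leaving it. Each remaining pendant edge cancels the corresponding term $c_{\mu'}$ in the data. Hence
$$
G_\beta(S)=2M\operatorname{out}(S)+\pi(S)-c_\mu\mathbf 1\{j_0\in S\}+\beta|S| .
$$
For $\beta\ge0$, no minimizer contains a pendant node $i_{\mu'}$, which costs at least $2c_{\mu'}$ and saves at most $c_{\mu'}$.

We now bound $G_0$ on sets without pendant nodes. If an arc leaves $S$, then $G_0(S)\ge2M-K-Cd\ge0$. Otherwise $S$ contains $S_v$ whenever it contains $(v,1)$, and there are three cases.

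- If $j_0\notin S$, then $G_0(S)\ge0$, because any node $(\nu,1)$ forces a root of cost $C>K$.
- If $j_0\in S$ and $S$ contains a root not indexed by $Z(\mu)$, then $G_0(S)\ge C-K>0$.
- Otherwise $G_0(S)$ is minus the number of $\nu\in B'$ with $(\nu,1)\in S$. All these vectors are orthogonal to $\mu$.

If some $\nu\in B'$ is orthogonal to $\mu$, then $G_\beta(S_\mu\cup S_\nu)\le-1+\beta h<0$ for $0\le\beta<1/h$. Every minimizer then contains $j_0$, so the prediction is at least $1/h$.

If there is no such $\nu$, the empty set minimizes $G_0$, so the prediction is at most $0$. Let $\beta<0$ and let $S^*$ minimize $G_\beta$. Submodularity gives
$$
G_\beta(S_\mu\cap S^*)\le G_\beta(S_\mu)=\beta|S_\mu| .
$$
If $j_0\notin S^*$, the left side would be at least $\beta|S_\mu\cap S^*|>\beta|S_\mu|$. So $j_0\in S^*$ for every $\beta<0$, and the prediction is $0$. This proves the claim.

**Step 3: Part I.** Put $\varrho=2c_\mu/\kappa\le4Kd/\kappa$. By Step 2, $|R_{i_\mu}|$ is either $\varrho$ or at least $\varrho+1/h$. Relative error $\varepsilon\le1/2$ distinguishes these cases when $\varepsilon\varrho<1/(4h)$. This holds for
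$$
K=\min\Big\{N,\ \Big\lfloor\frac{\kappa}{17dh\varepsilon}\Big\rfloor\Big\}=N^{\gamma-o(1)} .
$$
Split $B$ into $\lceil N/K\rceil$ blocks. An algorithm with running time $O(n^{1+\gamma'})$, where we may take $\gamma'\ge0$, would solve Orthogonal Vectors in time $N^{2-\gamma+\gamma'+o(1)}$. For $\gamma'<\gamma$, this contradicts SETH.

**Step 4: Part II.** Take $B'=B$ and $K=N$. All data lie in $[-U,U]$, where $U=5Cd=O(n)$. Clipping to this interval does not increase the objective, so the unique coordinates of each leave-one-out fit lie in it. So do the predictions, which are weighted medians of those coordinates.

If there is no orthogonal pair, every pendant residual has magnitude at most $U/\kappa$, and
$$
\mathrm{CV}\le n(2U)^2+N\kappa(U/\kappa)^2=O(n^3).
$$
If there is one, then $\mathrm{CV}\ge\kappa/h^2$. For $\kappa=\lceil n^{2\gamma+4}\rceil$, an approximation within a factor $n^\gamma$ distinguishes the two cases. ∎
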